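# The Cost of Concave Action Spaces in Online Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the optimal $Q$-function is smooth and strongly concave in an $m$-dimensional action, the zooming bound of Sinclair, Banerjee and Yu pays for $m/2$ action dimensions. In bandits, concavity does much more: it reduces the cost of the action space to a polynomial in $m$. We determine how much of this saving survives over a horizon of $H$ steps. For $d$-dimensional states, $K$ episodes and condition number $\kappa\in[1,\infty]$, the minimax regret is essentially
$$\min\{H,\sqrt\kappa\}^{\frac{m}{d+2}}\,K^{\frac{d+1}{d+2}}.$$
Apart from logarithms and dimension-dependent constants, our upper and lower bounds differ by a factor $H^3$ and an additive $O(\log m)$ in the exponent $m$. Concavity alone therefore cannot avoid a grid with about $H$ points per action coordinate, while a bounded condition number can. The lower bound holds with known transitions. It runs an algebraic interactive proof inside the MDP, so that $H^{O(\log m)}$ states hide a reward among roughly $H^m$ actions.

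## 1 Introduction

Reinforcement learning (RL) is often used to set continuous quantities, such as an order size, a share of bandwidth or the position of a vehicle. Discretization is the simplest way to handle these actions with guarantees, but the size of a grid is exponential in the dimension.

Sinclair, Banerjee and Yu [17] lower this cost by refining the grid only where the data call for it. For Lipschitz $Q^\star$, their algorithm AdaQL has regret $\tilde O(H^{5/2}K^{(z+1)/(z+2)})$, where $z$ is the zooming dimension. One of their main examples is a smooth $Q^\star$ that is strongly concave in the action. With $d$ state dimensions and $m$ action dimensions, it has $z\le d+m/2$.

The exponent $(z+1)/(z+2)$ is optimal over all problems of zooming dimension $z$, but it need not be optimal for this example. When $H=1$, convex bandit methods use no action grid and achieve regret $\mathrm{poly}(m)\,\tilde O(K^{(d+1)/(d+2)})$ [2]. We ask whether RL with a concave $Q^\star$ needs an action grid and, if so, how fine it must be.

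### 1.1 Our Contributions

Let $\kappa$ be the condition number of $Q^\star$ in the action, with $\kappa=\infty$ if only concavity is assumed. Throughout, put
$$\Lambda=\min\{H,\sqrt\kappa\},\qquad \chi=2\lceil\log_2(m+1)\rceil+3 .$$

**Informal Theorem.** *For large $\Lambda$ and $K$,*
$$\Lambda^{\frac{m-\chi}{d+2}}K^{\frac{d+1}{d+2}}\ \lesssim\ \text{minimax regret}\ \lesssim\ H^3\Lambda^{\frac{m}{d+2}}K^{\frac{d+1}{d+2}},$$
*where $\lesssim$ hides powers of $\log(HK)$ and factors depending only on $d$ and $m$.*

A Lipschitz contextual bandit with $A$ arms has regret of order $A^{1/(d+2)}K^{(d+1)/(d+2)}$. The theorem thus says that a concave action space behaves like a grid with $\Lambda$ points per coordinate.

| Result | Assumption on $Q^\star$ in the action | Regret |
|---|---|---|
| AdaQL [17] | Lipschitz | $H^{5/2}K^{\frac{d+m+1}{d+m+2}}$ |
| AdaQL [17] | smooth, strongly concave | $H^{5/2}K^{\frac{d+m/2+1}{d+m/2+2}}$ |
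| Contextual bandits [2] | concave, $H=1$ | $K^{\frac{d+1}{d+2}}$ |
| Theorem 4.1 | condition number $\kappa\le\infty$ | $H^3\Lambda^{\frac m{d+2}}K^{\frac{d+1}{d+2}}$ |
| Theorem 4.2 (lower bound) | condition number $\kappa\le\infty$ | $\Lambda^{\frac{m-\chi}{d+2}}K^{\frac{d+1}{d+2}}$ |

*Table 1: Regret bounds without logarithms and dimension-dependent constants. The second row also omits the zooming constant.*

Our main result is the lower bound. Nonparametric guarantees routinely hide factors such as $2^m$, so an obstruction of that size would not limit them. We show that the *power of $H$* must grow with $m$. For concave $Q^\star$, the best bound of the form $H^pK^{(z+1)/(z+2)}$ has $p\approx m/(z+2)$, for every $z\ge d$ (Corollary 4.3).

The upper bound shows that this obstruction disappears when $\kappa$ is bounded. The term $m/2$ can then be deleted from the zooming exponent, with a horizon factor of at most $H^3$ in every dimension.

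### 1.2 Motivating Examples

**Inventory and Allocation**: Linear dynamics and jointly concave rewards give a concave $Q^\star$. A model-free learner may be willing to assume this shape without committing to the dynamics behind it.

**Concave Critics**: Normalized advantage functions [10] and input convex networks [3] make the $Q$-function concave so that greedy actions are easy to compute. Our results quantify what concavity by itself provides statistically.

### 1.3 Related Work

**Adaptive Discretization**: Zooming guarantees were developed for contextual bandits in [18] and for episodic RL in [6, 17]. The lower bound in [17] places $H$ contextual bandits in sequence, so it is linear in $H$. Bounds exponential in $H$ are known when expanding dynamics inflate the Lipschitz constant of $Q^\star$ [14]. Our instances keep that constant at one.

**Convex Bandits**: Concave rewards admit regret $\mathrm{poly}(m)\tilde O(\sqrt K)$ [1], and Lipschitz contexts lead to the exponent $(d+1)/(d+2)$ [12, 2]. Approximately convex optimization [5, 16] allows adversarial evaluation errors. In RL the errors must be produced by later steps of the same MDP, and constructing such errors is our main task.

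**Lower Bounds under Realizability**: The closest lower bounds are those of Weisz, Amortila and Szepesvári [20] and Wang, Wang and Kakade [19] for linear $Q^\star$. We take from [20] the idea of amplifying a faint terminal signal through rewards on a rarely played action. Those bounds stop growing with $H$ once it is large compared with the dimension. They also use exponentially many states, which is unavoidable for linear $Q^\star$ by the linear $Q^\star/V^\star$ result of [8].

**Techniques**: Reducing two claims about a low-degree polynomial to one, by restriction to a line, is a standard step in interactive proofs [13, 9]. The view of decision problems as games against a random opponent appears in [15]. We use these ideas for an unconditional statistical bound. Our algorithm borrows two-sided value estimates from [7], the slack factor $1+1/H$ from [11], and determinant doubling from barycentric spanners [4].

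### 1.4 Outline of Paper

Section 2 defines the model and Section 3 the algorithm. Section 4 states the results, and Section 5 explains the arguments. Appendices A and B prove the upper bound. Appendices C and D prove the lower bound.

## 2 Preliminaries

### 2.1 MDP and Regret

We use the episodic model of [17] with $\mathcal S=[0,1]^d$, $\mathcal A=[0,1]^m$ and $H\ge2$. Rewards lie in $[0,1]$, and both rewards and transitions may depend on the step $h$. In episode $k$ the learner receives a starting state $X_1^k$, follows a policy $\pi^k$, and observes the states $X_h^k$, actions $A_h^k$ and rewards $R_h^k$.

Let $Q_h^\star$ and $V_h^\star$ be the optimal value functions, and let $\mathrm{gap}_h(x,a)=V_h^\star(x)-Q_h^\star(x,a)$. The regret is $\mathrm{Regret}(K)=\sum_k(V_1^\star-V_1^{\pi^k})(X_1^k)$. Telescoping the Bellman equations gives
$$\mathbb E\,\mathrm{Regret}(K)=\mathbb E\sum_{k,h}\mathrm{gap}_h(X_h^k,A_h^k).\tag{1}$$

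### 2.2 Lipschitz and Concavity Assumptions

**Definition 2.1.** The class $\mathcal C$ consists of the MDPs in which every $Q_h^\star(x,\cdot)$ is concave and
$$|Q_h^\star(x,a)-Q_h^\star(x',a')|\le\|x-x'\|_\infty+\|a-a'\|_\infty .$$
For $\mu>0$ and $\kappa\ge1$, the subclass $\mathcal C(\mu,\kappa)$ also requires every $Q_h^\star(x,\cdot)$ to be $C^2$ with
$$\mu I\preceq-\nabla_a^2Q_h^\star\preceq\kappa\mu I .$$

The first inequality is the model-free Lipschitz assumption of [17]. It implies that $V_h^\star$ is 1-Lipschitz. We set $\Lambda=H$ for $\mathcal C$ and $\Lambda=\min\{H,\sqrt\kappa\}$ for $\mathcal C(\mu,\kappa)$.

The learner knows the class. The *minimax regret* $\mathfrak R(K)$ is the infimum over algorithms of the largest expected regret over MDPs in the class and sequences of starting states.

## 3 Algorithm

The algorithm keeps an interval for $V^\star$ in each state cell. It repeatedly shrinks this interval by the factor $1-1/(2H)$.

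### 3.1 Partition and Certificates

Set
$$A=(49m\Lambda)^m,\qquad G=\max\Big\{1,\Big\lfloor\big(K/(H^3A)\big)^{1/(d+2)}\Big\rfloor\Big\},\qquad\eta=\frac1{2G}.$$
At each step $h$, partition $\mathcal S$ into $G^d$ cubes of radius $\eta$. A cell with center $x_c$ works with the function $f=Q_h^\star(x_c,\cdot)$.

**Definition 3.1.** A *certificate* is a triple $(a_0,L,W)$ with $L\le f(a_0)$ and $\max f\le L+W$. Put $w=(1-1/H)W$. A *reading* of an action $a$, relative to this certificate, is a number $y(a)$ with
$$y(a)-w-(L-y(a))_+\le f(a)\le y(a).\tag{2}$$

Each cell starts with $(a_0,0,H)$ for an arbitrary $a_0$. While $W>\eta$, it runs a refinement rule from Section 3.3. The rule requests readings one at a time and returns a pair $(a',L')$. The triple then becomes $(a',L',W')$, where
$$W'=w+\frac{W}{2H}=\Big(1-\frac1{2H}\Big)W.$$
Once $W\le\eta$, the cell is *frozen* and always plays $a_0$.

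### 3.2 Maintaining Estimates

To read $a$, the cell runs a *trial*, playing $a$ at each of its visits. At the $i$th visit, let $R_i$ be the reward, and let $L_i,W_i$ be the current entries of the cell reached at step $h+1$. Take $L_i=W_i=0$ if $h=H$. After $t$ visits, compute
$$\underline Q=\frac1t\sum_{i\le t}(R_i+L_i)-\mathrm{Conf}(t),\qquad\overline Q=\frac1t\sum_{i\le t}(R_i+L_i+W_i)+\mathrm{Conf}(t),$$
where $\mathrm{Conf}(t)=H\sqrt{\iota/t}+2\eta$ and $\iota=\log(2HK^2)$. The trial ends and reports $y(a)=\overline Q$ as soon as
$$\overline Q-\underline Q\le w+(L-\overline Q)_+ .\tag{3}$$

### 3.3 Refinement Rules

**Lattice Rule** (used when $\Lambda=H$):

1. Set $v_i=\pm\min\{W,\frac12\}e_i$ for $i\in[m]$, with signs chosen so that $a_0+v_i\in\mathcal A$.
2. Read every point $a_0+\sum_i\lambda_iv_i\in\mathcal A$ with $\lambda\in\frac1{4mH}\mathbb Z^m$ and $\|\lambda\|_\infty\le6$.
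3. If such a point $a$ has $y(a)\ge L-W/2$ and $|\lambda_i|\ge4$ for some $i$, replace that $v_i$ by $(a-a_0)/2$ and go to step 2.
4. Let $a$ have the largest reading in the last sweep. Return $(a,y(a)-w)$ if $y(a)-w>L$, and $(a_0,L)$ otherwise.

**Curvature Rule** (used when $\Lambda<H$): Let $M=\lceil8\sqrt{\kappa m}\rceil$. Start with $(a',L')=(a_0,L)$ and the cube $C=\mathcal A$. Write $r$ for the side of $C$, and repeat the following steps.

1. Divide $C$ into $M^m$ equal boxes and read all their vertices. If the largest reading $y(a)$ exceeds $L'+w$, set $(a',L')=(a,y(a)-w)$.
2. If $r\le W/(2H)$, return $(a',L')$.
3. Let $e=\mu r^2/512$, and call a vertex *high* if its reading exceeds $L'+w-e$. If two high vertices are at $\ell_\infty$ distance at least $r/4$, return their midpoint and $L'+e$.
4. Replace $C$ by a subcube of side $r/2$ containing every box that has a high vertex.

## 4 Main Results

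### 4.1 Regret Minimization Guarantees

**Theorem 4.1.** *On $\mathcal C$ and on $\mathcal C(\mu,\kappa)$, for any starting states, the algorithm satisfies*
$$\mathbb E\,\mathrm{Regret}(K)\le C\sqrt m\,\log^{3/2}(2K)\;H^2\big(H^3(49m\Lambda)^m\big)^{\frac1{d+2}}K^{\frac{d+1}{d+2}},$$
*where $C$ is an absolute constant.*

**Comparison to Zooming**: The near-optimal set of [17] at scale $r$ contains the actions with gap $O(Hr)$. Under strong concavity it can contain about $(H/\mu r)^{m/2}$ grid points per state. Theorem 4.1 replaces this count by $(49m)^m\kappa^{m/2}$, which depends on neither the scale nor the horizon.

### 4.2 Lower Bounds

**Theorem 4.2.** *There are absolute constants $c,c_0>0$ with the following property. Let $d\ge1$, $m\ge2$ and $\Lambda\ge3$, and suppose that*
$$g:=\Big\lfloor\frac{c_0\Lambda}{m^2\log^3\Lambda}\Big\rfloor\ge8 .$$
*Then, on $\mathcal C$ and for every $K$,*
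$$\mathfrak R(K)\ge cK\min\Big\{\Big(\frac{g^m}{\Lambda^{\chi}K}\Big)^{\frac1{d+2}},\ \Lambda^{-\chi/d}\Big\}.$$
*On $\mathcal C(\mu,\kappa)$ with $\mu\le1/(4m)$, the same bound holds with $\mu$ and $1/\Lambda$ added to the minimum.*

For large $K$ the first term is the smallest, which gives the informal theorem. The hard instances share one transition kernel, so the learner may be given it. Their $Q_h^\star$ are $C^\infty$ in $(x,a)$ and strongly concave in $a$, as in the third example of [17, Lemma 2.8].

### 4.3 Trade-off Between Horizon and Episodes

Fix $d\ge1$ and $m\ge2$. Let $p^\star(z)$ be the infimum of those $p$ for which $\mathfrak R(K)\lesssim H^pK^{(z+1)/(z+2)}$ holds on $\mathcal C$ for all $H$ and $K$. Here $\lesssim$ may hide any constant independent of $H$ and $K$, and any fixed power of $\log(HK)$.

**Corollary 4.3.** *For every $z\ge d$,*
$$\frac m{z+2}-\frac\chi d\ \le\ p^\star(z)\ \le\ \frac m{z+2}+3 .$$
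*For $0\le z<d$, no such bound holds.*

**Comparison to AdaQL**: If $d\ge\chi$, the corollary determines the horizon exponent to within an additive 4 along the whole curve. In that case, any algorithm that keeps the factor $H^{5/2}$ of AdaQL on $\mathcal C$ must have $z+2\ge2m/7$. Its exponent still pays for a constant fraction of the action dimensions.

## 5 Proof Sketch

### 5.1 Refinement and Regret (Appendices A and B)

A learner evaluates actions only up to its uncertainty $w$ about the next step. It can afford to enlarge this uncertainty by a factor $1+O(1/H)$ per step. For a concave function, a grid of relative mesh about $1/H$ in suitable coordinates is enough.

Curvature permits a coarser grid. If two distant points both look nearly optimal, strong concavity raises the *lower* bound at their midpoint. This gain offsets the error that the coarse grid adds to the upper bound. If no such pair exists, the search moves to a cube of half the size.

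While a trial continues, (3) fails. Both the width of the current cell and the gap of the current action are then bounded by the widths at the next step and a confidence term. Summing over trials bounds the regret.

### 5.2 Amplification with Few States (Appendices C and D)

Hide a vector $b\in\{0,\dots,g-1\}^m$, which indexes one of $g^m$ boxes of actions. A concave function that is flat on this box and slopes down elsewhere can be raised inside the box without losing concavity. Its maximum grows by a factor $1+\Theta(1/(mg))$. After $\tilde O(m^2g)$ repetitions, an undetectable terminal reward has become a substantial difference in value.

The difficulty is to produce the slope without revealing $b$. We let the action generate a random statement about $b$, whose probability of being false is the distance from the action to the hidden box. The state has high value only if *all* statements so far are true.

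Recording those statements would need at least as many states as there are boxes. That would erase the gain, because a construction with $n$ states takes up room that could hold $n$ independent problems.

Instead, the state stores one claimed evaluation of the multilinear extension of $b$. After each new statement, the controller acts as the prover in an interactive proof that merges it with the stored claim. The transitions act as the verifier. An optimal policy knows $b$ and keeps a true claim true, while no policy can make a false claim true except with small probability. This needs only $(mg)^{O(\log m)}$ states.

## 6 Conclusion

A concave action space in episodic RL costs about as much as $\min\{H,\sqrt\kappa\}^m$ discrete actions. Some gaps remain. Because of the loss $\chi$, the lower bound grows with $\Lambda$ only for $m\ge12$, and we do not know whether this loss is necessary. We have not optimized the factor $H^3$ or the factors $m^{O(m)}$. Finally, the hard transitions are not uniformly Lipschitz, so the question remains open under the stronger model-based assumption of [17].

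## A Properties of the Refinement Rules

**Lemma A.1.** *Suppose that $(a_0,L,W)$ is a certificate, $\eta<W\le H$, and all readings satisfy (2). Then the applicable rule requests $O(Am\log(mH/\eta))$ readings, and its output makes $(a',L',W')$ a certificate.*

*Proof.* **Lattice Rule.** The $v_i$ remain linearly independent and satisfy
$$a_0+v_i\in\mathcal A,\qquad f(a_0+v_i)\ge L-W.$$
Initially this follows from the Lipschitz condition. A point $a$ selected in step 3 has $f(a)\ge L-2W$ by (2), so its midpoint with $a_0$ has value at least $L-W$. The replacement multiplies $|\det(v_1,\dots,v_m)|$ by $|\lambda_i|/2\ge2$.

The absolute determinant starts at $\eta^m$ or more, and it is at most $m^{m/2}$ by Hadamard's inequality. There are therefore at most $1+m\log_2(\sqrt m/\eta)$ sweeps. Each has at most $(48mH+1)^m\le A$ points.

Write $\lambda(p)$ for the coordinates of $p-a_0$ in the current basis, and let $t=1/(4H)$. Take $p\in\mathcal A$ with $\|\lambda(p)\|_\infty\le5$. Choose $\theta\in[0,1/m]^m$ so that $(1-t)\lambda(p)+t\theta\in\frac1{4mH}\mathbb Z^m$, and set
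$$a=(1-t)p+t\Big(a_0+\sum_i\theta_iv_i\Big).$$
The point in parentheses is a convex combination of $a_0$ and the points $a_0+v_i$, so its value is at least $L-W$. Since $f(p)\le L+W$,
$$f(a)\ge f(p)-\frac W{2H},\qquad\|\lambda(a)-\lambda(p)\|_\infty\le6t\le1.\tag{4}$$
In particular, $a$ is read in the sweep.

Let $a^\star$ maximize $f$. If $\|\lambda(a^\star)\|_\infty>5$, choose $p$ on the segment $[a_0,a^\star]$ with $\|\lambda(p)\|_\infty=5$. Then $f(p)\ge L$, and the point in (4) triggers step 3. Hence $\|\lambda(a^\star)\|_\infty\le5$ in the last sweep, and (4) gives
$$\max f\le\max y+\frac W{2H}\le L'+W'.$$
Finally, $f(a')\ge L'$ follows from (2) or from the old certificate.

**Curvature Rule.** We maintain that $f(a')\ge L'\ge L$ and that $f\le L'+w$ outside $C$. Step 1 preserves this by (2), and afterwards every current reading is at most $L'+w$. If step 2 returns, the Lipschitz condition gives $\max f\le L'+w+r\le L'+W'$.

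Let $p$ lie in one of the boxes, and let $Z$ be a random vertex of that box with mean $p$. Smoothness gives
$$f(p)\le\mathbb Ef(Z)+\frac{\kappa\mu}2\cdot\frac{mr^2}{4M^2}\le\mathbb Ef(Z)+e.\tag{5}$$
Thus $\max f\le L'+w+e$.

A high vertex has $(L-y)_+\le e$, so its value is at least $L'-2e$ by (2). If step 3 returns, strong concavity shows that the midpoint has value at least
$$L'-2e+\frac\mu8\Big(\frac r4\Big)^2=L'+2e.$$
The output is therefore valid.

Otherwise the high vertices span less than $r/4$ in each coordinate. Since $M\ge8$, the boxes touching them fit in a subcube of side $r/2$. On every other box, (5) gives $f\le L'+w$, which preserves the invariant.

There are at most $2+\log_2(2H/\eta)$ iterations, each with $(M+1)^m\le A$ readings. ∎

## B Concentration and Regret Decomposition

**Lemma B.1.** *With probability at least $1-1/(HK)$, every stored triple is a certificate, and $\underline Q\le f(a)\le\overline Q$ after every visit of every trial.*

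*Proof.* Fix $h$, $k_0$ and $t$. Consider the first $t$ episodes $k\ge k_0$ in which $X_h^k$ lies in the same cell as $X_h^{k_0}$. The corresponding variables
$$R_h^k+V_{h+1}^\star(X_{h+1}^k)-Q_h^\star(X_h^k,A_h^k),$$
padded with zeros if necessary, are martingale differences with conditional range at most $H$. By the Azuma–Hoeffding inequality, their sum exceeds $H\sqrt{\iota t}$ in absolute value with probability at most $2e^{-2\iota}$. A union bound over the $HK^2$ choices gives failure probability at most $1/(HK)$.

On the remaining event, argue by induction over time. If the triples used so far are certificates, then the value $V_{h+1}^\star$ of the $i$th next state lies in $[L_i-\eta,L_i+W_i+\eta]$. Also $|Q_h^\star(x,a)-f(a)|\le\eta$ throughout the cell. Hence $\underline Q\le f(a)\le\overline Q$. The stopping rule (3) then implies (2), and Lemma A.1 validates each new triple. ∎

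*Proof of Theorem 4.1.* If $K<H^3A$, the claim follows from $\mathrm{Regret}(K)\le HK$. Assume otherwise, and work on the event of Lemma B.1.

A cell calls its rule at most $1+2H\log(H/\eta)$ times. By Lemma A.1, the number of trials at any step is at most
$$T=O(G^dHAm\log^2K).$$
Let $W_h^k$ be the width of the cell visited at step $h$ of episode $k$, before its update. Put $S_h=\sum_kW_h^k$ and $S_{H+1}=0$.

Consider a trial at step $h$, finished or not, with $t+1\ge2$ visits. Condition (3) failed after $t$ visits. Using $W\le2w$, at that moment we have
$$W\le\frac H{H-1}(\overline Q-\underline Q)$$
and
$$\max f-f(a)\le W+(L-\overline Q)+(\overline Q-\underline Q)\le3(\overline Q-\underline Q).$$
Moreover,
$$t(\overline Q-\underline Q)=\sum_{i\le t}W_i+2H\sqrt{\iota t}+4\eta t.$$
By Cauchy–Schwarz, the sum of this quantity over all trials at step $h$ is at most $S_{h+1}+2H\sqrt{\iota TK}+4\eta K$.

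The last visit of each trial contributes at most $H$ to the widths and to the gaps. A frozen cell has width at most $\eta$, and its action has gap at most $\eta$ at the center. Moving from a center to the actual state changes a gap by at most $2\eta$. With $E=2H\sqrt{\iota TK}+5\eta K+HT$, we obtain
$$S_h\le\frac H{H-1}(S_{h+1}+E),\qquad\sum_k\mathrm{gap}_h(X_h^k,A_h^k)\le3(S_{h+1}+E).$$
Since $(H/(H-1))^H\le4$, we have $S_h\le4HE$. The gaps over all steps therefore sum to at most $15H^2E$. The failure event adds at most $H$ to (1).

If $T\le K$, then $HT\le H\sqrt{TK}$. If $T>K$, use $\mathrm{Regret}(K)\le HK$. In both cases,
$$\mathbb E\,\mathrm{Regret}(K)=O\big(H^3\sqrt{\iota TK}+H^2\eta K\big).$$
Substituting $G\le(K/(H^3A))^{1/(d+2)}\le1/\eta$ proves the theorem. ∎

## C The Hard Instances

### C.1 Parameters and Ingredients

Fix $m\ge2$, $g\ge8$ and $0<\mu\le1/(4m)$. Let $\ell=\lceil\log_2(m+1)\rceil$ and $\omega=1/(8mg)$. Choose a prime $q\in[\ell/\omega,2\ell/\omega]$, and set
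$$\sigma=\frac\ell q\le\omega,\qquad D=\lceil(\ell+1)\log_2q\rceil,\qquad\tau=\frac\omega{2D+m+4},\qquad J=\lceil4m^2g\log_2g\rceil .$$
We assume $H\ge H_0:=J(D+2)+1$. Take $\varepsilon$ with
$$0<\varepsilon\le\min\Big\{\frac1{24},\ \frac\mu\tau,\ \frac\tau{256\mu}\Big\},\tag{6}$$
and put $\beta_j=\varepsilon(1+\omega)^{1-j}$ for $1\le j\le J+1$. Since $1+\omega\ge2^\omega$, we have $\beta_{J+1}\le\varepsilon g^{-m/2}$.

**Smoothing.** Let $\xi\in[-1,1]^m$ have independent coordinates with density proportional to $e^{-1/(1-t^2)}$. Write $\mathsf S[F(u)]=\mathbb EF(u+\tau\xi)$. This operation preserves concavity and Lipschitz constants, and it makes Lipschitz functions $C^\infty$.

If $F$ is $\Gamma$-Lipschitz in $\ell_\infty$, then
$$\|\nabla^2\mathsf S[F]\|_{\rm op}\le C_0\Gamma/\tau,\tag{7}$$
where $C_0^2<\infty$ is the Fisher information of the one-dimensional density. Indeed, if $\rho$ is the density of $\xi$, the second derivative along a unit vector $v$ is
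$$-\tau^{-1}\,\mathbb E\big[\langle\nabla F(u+\tau\xi),v\rangle\langle\nabla\log\rho(\xi),v\rangle\big].$$
The first factor is at most $\Gamma$ in absolute value, and the second has second moment $C_0^2$.

We also write $\mathrm{clip}(t)$ for the projection of $t$ onto $[0,1]$, and $\mathrm{out}(t)=|t-\mathrm{clip}(t)|$.

**The hidden box.** For $b\in\{0,\dots,g-1\}^m$ and $u\in\mathbb R^m$, let $z_i=\frac1{2g}-\big|u_i-\frac{b_i+1/2}g\big|$ and define
$$\delta_b(u)=\frac1m\sum_i(-z_i)_+,\qquad\varphi_b(u)=\frac1m\big(\min_iz_i\big)_+ .$$
Thus $\delta_b(u)$ is the average distance from $u_i$ to $[b_i/g,(b_i+1)/g]$. We have $0\le\varphi_b\le4\omega$, and at each $u$ at most one $\varphi_b$ is nonzero.

**Lemma C.1.** *For $\theta\in[0,1]$, the function $\theta\varphi_b-\delta_b$ is concave.*

*Proof.* The case $\theta=0$ is clear. For $\theta=1$ the function equals $\frac1m\min_{\emptyset\ne I\subseteq[m]}\sum_{i\in I}z_i$, a minimum of concave functions. The other cases are convex combinations of these two. ∎

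**Claims.** Fix distinct nonzero points $\zeta_1,\dots,\zeta_m\in\{0,1\}^\ell$. Let $\tilde b$ be the multilinear polynomial over $\mathbb F_q$ that equals $b_i$ at $\zeta_i$ and vanishes on the rest of $\{0,1\}^\ell$.

A *claim* is a pair $(\zeta,y)\in\mathbb F_q^\ell\times\mathbb F_q$. It is *true* if $\tilde b(\zeta)=y$. For every $b$, the claim $\top=(0,0)$ is true and the claim $\bot=(0,1)$ is false.

A *probe* is a pair $(i,Y)$, where $i\in[m]$ and $Y$ is a nonempty initial or final segment of $\{0,\dots,g-1\}$. It is *true* if $b_i\in Y$.

Fix an injective encoding of the univariate polynomials over $\mathbb F_q$ of degree at most $\ell$ by strings of $D$ bits.

### C.2 A Finite Process

We first define a process on finitely many *labels*. Its reward is a *hidden reward* minus a cost $c_h(a)$. The cost depends on neither the label nor $b$. The hidden reward is zero unless specified.

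There are $J$ rounds of $D+2$ steps. Round $j$ starts at a claim $(\zeta,y)$. Within this round, put
$$B=\beta_{j+1},\qquad s=\sqrt{\tau B/\mu}.$$
By (6), $s\le1$ and $B/s\le1/16$. Let $o=(\frac12,\dots,\frac12)$.

1. **Probe step.** Put $u=o+(a-o)/s$. Draw $\xi$, a uniform $i\in[m]$ and a uniform $U\in[0,1)$. Let $Y$ consist of the symbols $\ge\lfloor gU\rfloor$ if $U<\mathrm{clip}(u_i+\tau\xi_i)$, and of the symbols $\le\lfloor gU\rfloor$ otherwise. The next label consists of the claim, the probe $(i,Y)$ and an empty string. The cost is
$$\frac Bm\sum_{i'}\mathsf S[\mathrm{out}(u_{i'})]+\frac{\tau B}2\|u-o\|_2^2 .$$
If the claim is true, the hidden reward is $\theta_j\gamma_j\mathsf S[\varphi_b(u)]$. The numbers $\theta_j$ and $\gamma_j$ are chosen in Lemma C.2.

2. **$D$ writing steps.** Each uses $u=o+(a-o)/s$ and appends one bit to the string. The bit is 1 with probability $\mathsf S[\mathrm{clip}(u_1)]$. The cost is
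$$B\,\mathsf S[\mathrm{out}(u_1)]+\frac{\tau B}2\|u-o\|_2^2 .$$

3. **Checking step.** Put $u=a/s$. The string is *submitted* with probability $\mathsf S[\min(u_1,1)]$, which lies in $[0,1]$ and vanishes at $u_1=0$. The cost is
$$B\,\mathsf S[(u_1-1)_+]+\frac{\tau B}2\|u\|_2^2 .$$
The next label is a claim, determined as follows.
   - If the string is not submitted, it is $\top$ with probability $\sigma$ and $\bot$ otherwise.
   - If the submitted string encodes a polynomial $P$ with $P(0)=y$ and $P(1)\in Y$, it is $(\zeta+t(\zeta_i-\zeta),P(t))$ for a uniform $t\in\mathbb F_q$.
   - For any other submitted string, it is $\bot$.

At step $H_0$, a true claim has hidden reward $\beta_{J+1}$. The process then moves to an absorbing *null* label, which is defined at every step and has no hidden reward. From step $H_0$ onward the cost is $\frac\mu2\|a\|_2^2$.

The transitions do not depend on $b$. Every cost has minimum zero, so the null label has value zero. The quadratic part of each cost is $\frac\mu2\|a-o\|_2^2$ or $\frac\mu2\|a\|_2^2$. At each step, the number of non-null labels is at most
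$$q^{\ell+1}\cdot2mg\cdot2^D\le n:=q^{\chi}.$$

**Lemma C.2.** *There are numbers $\gamma_j\in[(1-2\omega)\beta_{j+1},\beta_{j+1}]$, independent of $b$, and $\theta_j=\theta_j(b)\in[0,1]$ with the following properties.*

*(a) At the start of round $j$, and at step $H_0$ for $j=J+1$, a claim has optimal value $\alpha_j+\beta_j\mathbf 1[\text{true}]$, where $\alpha_j=\sigma\sum_{i>j}\beta_i$. All optimal values lie in $[0,2\varepsilon]$.*

*(b) At every label in round $j$, including null, the optimal action value is $\mathsf S[F(u)]$ minus the quadratic cost, for some concave $F$ that is $2B$-Lipschitz in $\ell_\infty$.*

*Proof.* The formula in (a) holds for $j=J+1$. Assume it for $j+1$, and work backward through round $j$. Call a value minus $\alpha_j=\alpha_{j+1}+\sigma B$ its *excess*.

*Checking step.* Let $\pi$ be the probability that submission produces a true claim, and let $\Delta=(\pi-\sigma)B$. The excess action value is
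$$\mathsf S[\Delta\min(u_1,1)-B(u_1-1)_+]-\frac{\tau B}2\|u\|_2^2 .$$
The function in brackets has slopes $\Delta$ and $-B$. It is concave because $|\Delta|\le B$.

Let $P^\star(t)=\tilde b(\zeta+t(\zeta_i-\zeta))$, a polynomial of degree at most $\ell$. It passes the tests $P(0)=y$ and $P(1)\in Y$ exactly when the claim and the probe are both true. In that case its string has $\pi=1$. Any other polynomial of degree at most $\ell$ agrees with $P^\star$ in at most $\ell$ points. Hence $\pi\le\sigma$ in all other cases.

If $\pi\le\sigma$, the optimal excess is exactly zero, attained at $u=0$. If $\pi=1$, it is a number at most $B$ that depends on neither the label nor $b$. Taking $u=(1-\tau)e_1$ shows that this number is at least $(1-\sigma-2\tau)B$.

*Writing steps.* Suppose that the two successors have excesses $\Gamma_0,\Gamma_1\in[0,B]$. The excess action value is
$$\mathsf S[\Gamma_0+(\Gamma_1-\Gamma_0)\,\mathrm{clip}(u_1)-B\,\mathrm{out}(u_1)]-\frac{\tau B}2\|u-o\|_2^2 .$$
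The function in brackets has slopes $B$, $\Gamma_1-\Gamma_0$ and $-B$, so it is concave.

If both excesses are zero, the maximum is zero. If they are $0$ and $\Gamma$, the symmetry $u_1\mapsto1-u_1$ shows that the maximum does not depend on their order. It lies in $[0,\Gamma]$. It is at least $\Gamma-2\tau B$, as one sees by taking $u_1\in\{\tau,1-\tau\}$ and all other coordinates equal to $\frac12$.

At most one complete string has positive excess, so these are the only cases. Consequently, a label with an empty string has excess $\gamma_j$ if its claim and probe are both true, and excess zero otherwise. Here $\gamma_j$ depends on neither the label nor $b$, and
$$B\ge\gamma_j\ge\big(1-\sigma-2\tau(D+1)\big)B\ge(1-2\omega)B.\tag{8}$$

*Probe step.* At a false claim, the excess action value is $-c_h(a)$, whose maximum is zero.

Now consider a true claim. Given $i$ and $\xi$, the probe is false with probability equal to the distance from $\mathrm{clip}(u_i+\tau\xi_i)$ to $[b_i/g,(b_i+1)/g]$. Adding $\mathrm{out}(u_i+\tau\xi_i)$ gives the distance from the unclipped point. The excess action value is therefore
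$$\mathsf S\Big[\gamma_j\big(1-\delta_b(u)+\theta_j\varphi_b(u)\big)-\frac{B-\gamma_j}m\sum_i\mathrm{out}(u_i)\Big]-\frac{\tau B}2\|u-o\|_2^2 .\tag{9}$$
The function in brackets is $2B$-Lipschitz, and it is concave by Lemma C.1.

For $\theta_j=0$, the maximum of (9) is at most $B$. For $\theta_j=1$, evaluate (9) at the center of the hidden box. The smoothing stays inside the box, so by (8) the value is at least
$$\begin{aligned}\gamma_j(1+4\omega-\tau)-\frac{\tau Bm}8&\ge B\big(1+4\omega-\sigma-\tau(2D+3+m/8)-8\omega^2\big)\\&\ge B(1+2\omega-8\omega^2)\ge(1+\omega)B .\end{aligned}$$
By continuity, some $\theta_j\in[0,1]$ makes the maximum exactly $(1+\omega)B=\beta_j$. This completes the induction.

The values in round $j$ lie in $[\alpha_j,\alpha_j+\beta_j]$, and $\alpha_j\le\sigma\beta_j/\omega\le\varepsilon$. This proves (a). Part (b) follows from the displayed formulas and from the form of $-c_h$, which covers false claims and the null label. ∎

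### C.3 Embedding in the State Space

Suppose that $\varepsilon=1/(12G)$ for an integer $G$ with $G^d\ge n$. Divide $\mathcal S$ into $G^d$ equal cubes. Take $N=\lfloor G^d/n\rfloor$ copies of the finite process, with hidden vectors $b^1,\dots,b^N$. Give each copy $n$ cubes, whose centers represent its labels at each step. The corner $0\in\mathcal S$ represents null.

On each cube in use, fix a $4G$-Lipschitz $C^\infty$ function $\psi$ with values in $[0,1]$ that equals 1 at the center and vanishes near the boundary. Put $\psi=0$ elsewhere.

From a state $x$, follow the transition of its cube's label with probability $\psi(x)$, and move to null otherwise. The reward is Bernoulli with mean
$$\tfrac12-c_h(a)+\psi(x)\cdot(\text{hidden reward of the label}).$$
Since $c_h\le B/s+\mu m/2\le3/16$ and hidden rewards lie in $[0,\varepsilon]$, this mean lies in $[\frac14,\frac34]$.

**Lemma C.3.** *This MDP belongs to $\mathcal C(\mu,\kappa_0)$ with $\kappa_0=1+2C_0/\tau^2$, and each $Q_h^\star$ is $C^\infty$.*

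*Proof.* Let $Q_h^{\rm lab}(a)$ be the optimal action value, in the finite process, of the label whose cube contains $x$. Backward induction gives
$$Q_h^\star(x,a)=\frac{H-h+1}2+\psi(x)\,Q_h^{\rm lab}(a)-(1-\psi(x))\,c_h(a).$$
This function is $C^\infty$.

The coefficient of $\psi(x)$ is $Q_h^{\rm lab}+c_h$, a hidden reward plus an expected next value. It lies in $[0,3\varepsilon]$, so the Lipschitz constant in $x$ is at most $12G\varepsilon=1$.

As a function of $a$, and up to a constant, $Q_h^\star$ is a convex combination of two functions covered by Lemma C.2(b). Its Lipschitz constant is at most $2B/s+\mu m\le1$. By (7), the eigenvalues of its negative Hessian lie between $\mu$ and
$$\mu+\frac{2C_0B}{\tau s^2}=\kappa_0\mu .$$
From step $H_0$ onward, only the quadratic cost depends on $a$, so the same bounds hold. ∎

## D Proof of the Lower Bound

**Proposition D.1.** *With the parameters of Appendix C, every algorithm has expected regret at least*
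$$cK\min\Big\{\Big(\frac{g^m}{nK}\Big)^{\frac1{d+2}},\ n^{-1/d},\ \frac\mu\tau,\ \frac\tau\mu\Big\}$$
*on some instance in $\mathcal C(\mu,\kappa_0)$, where $c>0$ is an absolute constant.*

*Proof.* Choose
$$G=\Big\lceil\max\Big\{\Big(\frac{128nK}{g^m}\Big)^{\frac1{d+2}},\ n^{1/d},\ \frac\tau\mu,\ \frac{22\mu}\tau\Big\}\Big\rceil,\qquad\varepsilon=\frac1{12G}.$$
Then $G\ge2$, $G^d\ge n$, and (6) holds. Draw $b^1,\dots,b^N$ independently and uniformly. Start the episodes at the claims $\top$ of the $N$ copies in cyclic order. An episode stays in its copy until it reaches null, and each copy receives at most $\lceil K/N\rceil$ episodes.

Fix a copy and condition on the hidden vectors of the others. Let $\mathbb P_b$ be the law of the whole interaction when this copy has hidden vector $b$. Let $\mathbb P_0$ be the law when all its hidden rewards are removed. The law $\mathbb P_0$ does not depend on $b$.

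*Information.* Fix a label and an action at the probe step of round $j$. By Jensen's inequality and the disjoint supports of the $\varphi_b$, the squared hidden reward has average over $b$ at most $\beta_{j+1}^2(4\omega)^2g^{-m}$.

Also $\sum_{j\le J}\beta_{j+1}^2\le\varepsilon^2/(2\omega)$. Along any fixed trajectory, the sum of squared hidden rewards therefore has average at most
$$8\omega\varepsilon^2g^{-m}+\beta_{J+1}^2\le2\varepsilon^2g^{-m}.$$

Bernoulli laws with means in $[\frac14,\frac34]$ have Kullback–Leibler divergence at most six times the squared difference of their means. The transitions are the same under all our laws. The chain rule gives
$$\operatorname{avg}_b\mathrm{KL}(\mathbb P_0\|\mathbb P_b)\le12\lceil K/N\rceil\varepsilon^2g^{-m}.$$
Using $N\ge G^d/(2n)$, the right side is at most
$$\frac1{12}\Big(\frac1{G^2g^m}+\frac{2nK}{G^{d+2}g^m}\Big)\le\frac1{12}\Big(\frac1{256}+\frac1{64}\Big)\le\frac1{512}.$$
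By the inequalities of Pinsker and Jensen, $\operatorname{avg}_b\mathrm{TV}(\mathbb P_0,\mathbb P_b)\le1/32$.

*Regret.* Let $u$ be the rescaled first action of an episode in this copy. The optimal excess at that step is $\beta_1\ge(1+\omega)\gamma_1$. By (9) and the convexity of $\delta_b$, the action has excess at most $\gamma_1(1-\delta_b(u)+4\omega)$. Its gap is therefore at least
$$\gamma_1\big(\delta_b(\mathrm{clip}\,u)-3\omega\big),$$
where clipping is coordinatewise.

The quantity $\delta_b(\mathrm{clip}\,u)$ lies in $[0,1]$. For fixed $u$, its average over $b$ is at least $\frac14-\frac1g\ge\frac18$, because $\mathbb E|v-U|\ge\frac14$ for every $v$ and uniform $U\in[0,1]$. Passing from $\mathbb P_0$ to $\mathbb P_b$ loses at most $1/32$ on average.

Since $3\omega\le3/128$ and $\gamma_1\ge\varepsilon/2$, the average expected gap is at least
$$\gamma_1\Big(\frac18-\frac1{32}-\frac3{128}\Big)\ge\frac\varepsilon{32}.$$
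This holds in every episode. By (1), the expected regret averaged over the instances is at least $K\varepsilon/32=K/(384G)$. ∎

*Proof of Theorem 4.2.* Take $g$ as in the theorem. For small $c_0$ we have $q\le16m^2g\le\Lambda$. Hence $n\le\Lambda^\chi$, $\ell=O(\log\Lambda)$ and $D=O(\log^2\Lambda)$.

It follows that $H_0$, $1/\tau$ and $\sqrt{\kappa_0}$ are all $O(m^2g\log^3\Lambda)$. For a sufficiently small absolute constant $c_0$, all three are at most $\Lambda$. The construction therefore fits in the horizon and belongs to the required class.

Apply Proposition D.1. For $\mathcal C$, choose $\mu=\tau$. For $\mathcal C(\mu,\kappa)$, use $\mu/\tau\ge\mu$ and $\tau/\mu\ge1/\Lambda$. ∎

*Proof of Corollary 4.3.* Theorem 4.1 and the trivial bound $HK$ give, for $z\ge d$,
$$\mathfrak R(K)\lesssim H^2K\min\{1,H^{m+3}/K\}^{\frac1{d+2}}\le H^2K\,(H^{m+3}/K)^{\frac1{z+2}}.$$
Since $z\ge1$, this proves the upper bound on $p^\star(z)$.

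For the lower bound, let $H\to\infty$ and take
$$K=\lceil g^mH^{2\chi/d}\rceil=H^{m+2\chi/d-o(1)}.$$
Theorem 4.2 gives $\mathfrak R(K)\ge\frac c2KH^{-\chi/d}$. Any admissible $p$ must therefore satisfy
$$p+\frac\chi d\ge\frac{m+2\chi/d}{z+2}\ge\frac m{z+2}.$$
Finally, for $z<d$, fix a large $H$ and let $K\to\infty$ in Theorem 4.2. ∎
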